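\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Zo}{\mathbb{Z}_{(2)}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}

\title{Learning Every Sparse Polynomial from Random Examples\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a real linear combination of at most $s$ parity functions on $\{-1,1\}^n$. Kocaoglu, Shanmugam, Dimakis and Klivans showed how to reconstruct $f$ from uniformly random examples in time $\poly(n,2^s)$, provided that $f$ has their unique sign property. We show that \emph{every} such $f$ can be reconstructed exactly in time $n^{O(\log s)}$, with no assumption on its coefficients, its parities or its degree. An exponent $o(\log s)$ would give an $n^{o(k)}$ algorithm for $k$-juntas. When the parities are linearly independent, or are chosen at random, the running time drops to $\poly(n,s)$, again for arbitrary real coefficients. The algorithm reduces the labels modulo a power of two. This reveals a Reed--Muller syndrome of the set of parities with odd coefficients, so the coefficients can be recovered one binary digit at a time.
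\end{abstract}

\section{Introduction}
A polynomial on the Boolean hypercube is $s$-sparse if at most $s$ of its Fourier coefficients are nonzero. Learning such polynomials is a classical problem, and it can be solved efficiently when the learner may choose its queries \cite{KM}. It is much harder when the learner only sees uniformly random examples. A few examples determine the polynomial, but the known general methods for finding it take time exponential in $n$ or in $s$.

Kocaoglu, Shanmugam, Dimakis and Klivans \cite{KSDK} obtained time $\poly(n,2^s)$ under the \emph{unique sign property}, which says that all maximizers of $f$ give the same signs to the parities of $f$. Their main theorem covers three cases: coefficients in general position, linearly independent parities, and positive coefficients. The factor $2^s$ is built into their method, which waits for examples that attain the maximum.

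We remove the assumption and make the running time quasi-polynomial. For linearly independent parities we make it polynomial. Throughout, $n\ge2$, $2\le s\le 2^n$, and $\log$ has base two. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f:\{-1,1\}^n\to\mathbb{R}$ be $s$-sparse, with arbitrary real coefficients. With probability $1-O(1/n)$, $f$ can be recovered exactly from uniformly random examples within the following bounds.
\begin{enumerate}[(a)]
\item For every $f$: time $n^{3\log s}\,\poly(n,s)$, using $O(n^{1+\log s})$ examples.
\item If the nonconstant parities of $f$ are linearly independent: time $\poly(n)$, using $O(n^3)$ examples.
\item If every set of at most $t$ of them is linearly independent, where $1\le t\le\min(s,n)$: time $n^{O(\log(2s/t))}$.
\item If the $s$ parities are drawn uniformly and independently, and the coefficients are then chosen arbitrarily: time $\poly(n,s)$. Here the probability includes the draw of the parities.
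\end{enumerate}
\end{theorem}

Table~\ref{tab} compares these bounds with \cite{KSDK}. For $s=n^{\Theta(1)}$, each of the earlier bounds is exponential in a power of $n$, and each of ours is polynomial or quasi-polynomial. For all $s\ge\log n\log\log n$ we have $n^{O(\log s)}\le 2^{O(s)}$, so in this range the time bound of \cite{KSDK} holds with no hypothesis at all. For smaller $s$ their algorithm can be the faster one in the last row of the table. We do not obtain $\poly(n,2^s)$ unconditionally for those small $s$. Doing so would learn $(\log\log n)$-juntas in polynomial time.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Assumption on $f$ & Kocaoglu et al.\ \cite{KSDK} & This paper\\\hline
none & not covered & $n^{O(\log s)}$\\
linearly independent parities & $\poly(n,2^s)$ & $\poly(n)$\\
random parities & $\poly(n,2^s)$, if independent & $\poly(n,s)$, for every $s$\\
general position, or positive coefficients & $\poly(n,2^s)$ & $n^{O(\log s)}$
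\end{tabular}
\caption{Time for exact learning from uniformly random examples.}\label{tab}
\end{table}

A $k$-junta is $2^k$-sparse, and the known algorithms for learning all $k$-juntas take time $n^{\Omega(k)}$ \cite{MOS,Valiant}. Thus the exponent in (a) is optimal up to a constant factor unless juntas can be learned in time $n^{o(k)}$. In Section~\ref{sec:alg} we show that this barrier persists under the unique sign property.

The method does not need labels of infinite precision.

\begin{theorem}[informal]\label{thm:informal}
Suppose that every nonzero coefficient of $f$ has magnitude at least $\mu$, and that each label has an adversarial error of at most $\epsilon\le\mu\,2^{-Cs^2\log^2(sn)}$, where $C$ is an absolute constant. Within the bounds of Theorem~\ref{thm:main}, we find the parities of $f$ exactly and its coefficients up to $\ell_2$ error $O(\epsilon)$.
\end{theorem}

The formal version, which also allows approximate sparsity, is in Section~\ref{sec:noisy}. It needs no separation between the values of $f$. However, its noise level is exponentially small, so it does not supersede the noisy result of \cite{KSDK}.

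\subsection{Approach and Related Work}
Compressed sensing recovers an $s$-sparse polynomial from $\poly(n,s)$ random examples \cite{SK,NS}, and in fact from $O(ns\log^2s)$ examples \cite{HR}. Its running time is $2^{O(n)}$. A second general method is interpolation over $\F$, as used for juntas in \cite{MOS}. Each level set of $f$ depends on $s$ parities and so has $\F$-degree at most $s$, which leads to time $n^{O(s)}$. We know of no earlier worst-case bound better than these two for arbitrary real coefficients. If $f$ is \emph{Boolean-valued}, its $\F$-degree is $O(\log s)$ \cite{BC}, and interpolation takes time $n^{O(\log s)}$. That argument does not extend to real values: the level set on which $x_1+\dots+x_s$ is largest has degree $s$. Other results concern different models, such as continuous input distributions \cite{APVZ}, quantum examples \cite{Ye}, and distribution-free hardness \cite{Vardi}.

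Our approach is easiest to describe for integer coefficients. Substitute $x_j=1-2z_j$ with $z_j\in\{0,1\}$. A monomial of degree $k$ in $z$ then carries a factor $2^k$. Hence $f$ modulo $2^{d+1}$ has degree at most $d$ in $z$, whatever the degree of $f$, and we can interpolate it from $O(n^d)$ examples. The result reveals a Reed--Muller syndrome of the family of parities with odd coefficients. We decode this family, subtract its parities from the labels, divide by two, and repeat. The support never grows, so the same $d$ works for every binary digit. Degree $\lfloor\log s\rfloor+1$ always suffices, and degree $3$ suffices for independent parities. Lattice reduction turns real labels into rational labels of polynomials on the same parities.

The ingredients have earlier sources. The behavior of parities modulo powers of two is familiar from nonclassical polynomials \cite{TZ}. Closest to our use of it is the work of Amy and Mosca \cite{AM} on quantum circuit optimization. They show that a weighted sum of parities, given modulo $2^k$, determines its pattern of odd weights up to a punctured Reed--Muller codeword. Lifting one digit at a time resembles Dixon's method for linear systems \cite{Dixon}. Our worst-case decoder applies the standard recursion for Reed--Muller codes (see \cite{Dumer}) to syndromes. Our second decoder is a version of that of Kopparty and Potukuchi \cite{KP}, who build on \cite{ASW,SSV}. The treatment of real labels follows the decomposition of Frank and Tardos \cite{FT}. Our contribution is the reduction from learning real sparse polynomials to syndrome decoding (Theorem~\ref{thm:reduction}), and the bounds that follow from it.

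\section{Definitions}
For $S\subseteq[n]$ let $\chi_S(\mathbf{x})=\prod_{j\in S}x_j$, and let $\mathbf{p}_S\in\F^n$ be the indicator vector of $S$. Parities are \emph{linearly independent} if their indicator vectors are linearly independent over $\F$. The \emph{support} of $g=\sum_S b_S\chi_S$ is the family $\{S:b_S\ne0\}$. The norms $\|g\|_1$ and $\|g\|_2$ are those of the coefficient vector, so $|g(\mathbf{x})|\le\|g\|_1$ for all $\mathbf{x}$. We write $\cI$ for the support of the target $f$, and $V$ for the real span of $\{\chi_S:S\in\cI\}$. We assume $f\neq0$, since the zero function is recovered trivially.

Let $N_d=\sum_{j=0}^d\binom nj$. We use the bounds
\begin{equation}\label{eq:N}
N_{a+b}\le N_aN_b,\qquad 2^r\le N_r\quad(r\le n),\qquad 2^dN_d\le e^2n^d\quad(1\le d\le n+1).
\end{equation}
For $d\le n$, the last follows from $N_d\le(en/d)^d$ and $(2e/d)^d\le e^2$. It extends to $d=n+1$ because $N_{n+1}=N_n$.

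\begin{definition}
Let $v_d(S)\in\F^{N_d}$ have entries $\ind[T\subseteq S]$, indexed by the sets $T\subseteq[n]$ with $|T|\le d$. The degree-$d$ syndrome of a family $\cE$ of subsets of $[n]$ is $\sigma_d(\cE)=\sum_{S\in\cE}v_d(S)\in\F^{N_d}$.
\end{definition}

The vector $v_d(S)$ lists the values at $\mathbf{p}_S$ of all multilinear monomials of degree at most $d$. These vectors are the columns of a parity check matrix of a Reed--Muller code.

\begin{definition}
A $d$-decoder for $\cI$ is an algorithm that outputs $\cE$ on input $\sigma_d(\cE)$, for every $\cE\subseteq\cI$. It is not given $\cI$.
\end{definition}

\begin{definition}
A family is $r$-independent if the vectors $v_r(S)$ of its members are linearly independent. Equivalently, no nonempty subfamily has degree-$r$ syndrome zero.
\end{definition}

Let $\Zo$ be the ring of rational numbers with odd denominator. Its elements have well-defined residues modulo every power of two. We call an element \emph{odd} if its residue modulo $2$ is $1$. Any other element can be halved within $\Zo$.

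\section{Problem Setting}\label{sec:setting}
The learner knows $n$, $s$, and which case of Theorem~\ref{thm:main} applies, including $t$ in case (c). It receives pairs $\langle f(\mathbf{x}),\mathbf{x}\rangle$ with independent uniform $\mathbf{x}$. When the labels are real, an arithmetic operation or a comparison on real numbers derived from them costs one step. No floor function is assumed, and all other work is counted in bit operations. When the labels are rationals of at most $b$ bits, our time bounds hold entirely in bit operations, with an extra factor $\poly(b)$.

Fix a degree $d$ with $1\le d\le2n+1$. We draw a \emph{pilot sample} $X_0$ and a \emph{main sample} $X_1$, of sizes
\[
m_0=\lceil 8s\ln(sn)\rceil,\qquad m_1=2^{d+1}N_d .
\]
Repeated points count as separate samples, and $X$ denotes all $m_0+m_1$ of them. Let $\mathbf{A}$ be the matrix $(\chi_S(\mathbf{x}))_{\mathbf{x}\in X_0,\,S\in\cI}$, which the learner does not know. Let $Z(\mathbf{x})=\{j:x_j=-1\}$. We call the sample \emph{good} if
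\begin{enumerate}[(G1)]
\item $\|\mathbf{A}\mathbf{u}\|_2^2\ge\frac{m_0}{2}\|\mathbf{u}\|_2^2$ for all real vectors $\mathbf{u}$, and
\item the vectors $v_d(Z(\mathbf{x}))$, $\mathbf{x}\in X_1$, span $\F^{N_d}$.
\end{enumerate}

\begin{lemma}\label{lem:good}
The sample is good with probability at least $1-1/n-e^{-n}$.
\end{lemma}

The lemmas of this section and the next are proved in the appendices. From now on we assume that the sample is good. On other samples, the algorithm is stopped if it exceeds its time bound.

Condition (G1) controls the sizes and the denominators of the functions in $V$. Let $H$ be the least power of two with $H\ge s!$.

\begin{lemma}\label{lem:cramer}
There are a subset $X_*\subseteq X_0$ and an integer $D$ with $1\le D\le H$ such that:
\begin{enumerate}[(i)]
\item every assignment of real values to $X_*$ extends to a unique $g\in V$;
\item $\|g\|_1\le sH\max_{X_*}|g|$ for every $g\in V$;
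\item if $g\in V$ takes integer values on $X_*$, then $Dg$ has integer coefficients.
\end{enumerate}
\end{lemma}

By (G2), the learner can select a set $X_2$ of $N_d$ points of $X_1$ for which the square integer matrix
\[
\mathbf{G}=\big(\ind[T\subseteq Z(\mathbf{x})]\big)_{\mathbf{x}\in X_2,\ |T|\le d}
\]
has odd determinant. Gaussian elimination with odd pivots gives its inverse modulo $2^{d+1}$.

\medskip\noindent
\textbf{Reading a Syndrome from the Labels:} Expanding $\chi_S(\mathbf{x})=\prod_{j\in S}(1-2\cdot\ind[j\in Z(\mathbf{x})])$ gives
\begin{equation}\label{eq:key}
\sum_S b_S\chi_S(\mathbf{x})=\sum_{T\subseteq[n]}(-2)^{|T|}\Big(\sum_{S\supseteq T}b_S\Big)\,\ind[T\subseteq Z(\mathbf{x})].
\end{equation}
The algorithm rests on the following consequence of this identity.

\begin{lemma}\label{lem:syndrome}
Let $g=\sum_Sb_S\chi_S$ with all $b_S\in\Zo$, and let $\cE=\{S:b_S\text{ is odd}\}$. Let $\mathbf{y}$ list the values of $g$ on $X_2$, and let $\mathbf{w}=\mathbf{G}^{-1}\mathbf{y}\bmod 2^{d+1}$. For every $|T|\le d$, the integer $w_T$ is divisible by $2^{|T|}$, and
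\[
\sigma_d(\cE)_T=w_T/2^{|T|}\bmod 2 .
\]
\end{lemma}

\section{Algorithm and Guarantees: Noiseless Case}\label{sec:alg}
The first subroutine finds the support of any function in $V$ whose pilot labels are integers.

\begin{algo}[Peel]\label{alg:peel}
\emph{Input:} the values on $X$ of some $g\in V$ that is integer-valued on $X_0$.
\begin{enumerate}
\item Let $Y=1+\max_{X_0}|g|$ and $L=\lceil\log(sH^3Y)\rceil$. Set $y(\mathbf{x})=Hg(\mathbf{x})$ for $\mathbf{x}\in X_2$.
\item For $\ell=0,\dots,L-1$:
\begin{enumerate}[(a)]
\item Compute a syndrome from $\mathbf{y}$ as in Lemma~\ref{lem:syndrome}, and decode it to get a family $\cE_\ell$.
\item Replace $y(\mathbf{x})$ by $\frac12\big(y(\mathbf{x})-\sum_{S\in\cE_\ell}\chi_S(\mathbf{x})\big)$ for all $\mathbf{x}\in X_2$.
\end{enumerate}
\end{enumerate}
\emph{Output:} $\cE_0\cup\dots\cup\cE_{L-1}$.
\end{algo}

\begin{lemma}\label{lem:peel}
Given a $d$-decoder for $\cI$ with running time $\tau$, Peel outputs the support of $g$ in $(N_d^2+\tau)\,\poly(n,s,\log Y)$ bit operations.
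\end{lemma}

The second subroutine produces such functions. Rounding each label separately would destroy sparsity. Instead we scale the pilot labels so that all of them are very close to integers at once, and we show that the rounded labels still come from a function in $V$. Put
\begin{equation}\label{eq:params}
\delta=\frac1{8sH^3},\qquad Q=2^{m_0^2}\delta^{-m_0},\qquad \eta=\frac\delta Q .
\end{equation}
Then $\log(1/\eta)=O(s^2\log^2(sn))$.

\begin{lemma}\label{lem:round}
There is a procedure Round with the following guarantee. Its input is a list of rationals $y(\mathbf{x})$, $\mathbf{x}\in X$, of at most $b$ bits each, with $|y(\mathbf{x})-g(\mathbf{x})|\le\eta$ for some $g\in V$. It outputs an integer $1\le q\le Q$ and the exact values on $X$ of a function $\bar g\in V$ such that
\[
\bar g\text{ is integer-valued on }X_0\qquad\text{and}\qquad\|\bar g-qg\|_1\le1/4 .
\]
It uses $|X|\,\poly(n,s,b)$ bit operations.
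\end{lemma}

In the main algorithm, each function is stored as its list of values on $X$.

\begin{algo}[LearnSparse]\label{alg:learn}
\emph{Input:} the labeled samples and a $d$-decoder.
\begin{enumerate}
\item Compute $X_2$ and $\mathbf{G}^{-1}\bmod2^{d+1}$. Set $g=f$ and $\cS=\emptyset$.
\item While $g$ is not identically zero on $X_0$:
\begin{enumerate}[(a)]
\item Divide $g$ by $\max_{X_0}|g|$, and approximate its values on $X$ to within $\eta$ by binary search.
\item Apply Round to these approximations, obtaining $q$ and $\bar g$.
\item Add the output of Peel on $\bar g$ to $\cS$, and replace $g$ by $qg-\bar g$.
\end{enumerate}
\item Solve the linear system $\sum_{S\in\cS}c_S\chi_S(\mathbf{x})=f(\mathbf{x})$, $\mathbf{x}\in X_0$.
\end{enumerate}
\emph{Output:} $\sum_{S\in\cS}c_S\chi_S$.
\end{algo}

\begin{theorem}\label{thm:reduction}
Let $f$ be $s$-sparse, and suppose we have a $d$-decoder for its support with running time $\tau$. With probability $1-O(1/n)$, LearnSparse outputs $f$ exactly, using $m_0+m_1$ examples and time $(2^dN_d^3+\tau)\,\poly(n,s)$.
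\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:proofred}.
\end{proof}

It remains to supply decoders. Part (ii) of the next lemma is due to Kopparty and Potukuchi \cite{KP}. We include short proofs of both parts.

\begin{lemma}\label{lem:decode}
Let $\cE$ be a family of subsets of $[n]$.
\begin{enumerate}[(i)]
\item If $|\cE|<2^d$, then $\cE$ can be computed from $\sigma_d(\cE)$ in time $4^dN_d^2\,\poly(n)$.
\item If $\cE$ is $r$-independent, then $\cE$ can be computed from $\sigma_{2r+1}(\cE)$ in time $\poly(n,N_r)$.
\end{enumerate}
\end{lemma}

Both hypotheses pass to subfamilies. Part (i) therefore gives a decoder for every support. Part (ii), together with \eqref{eq:N} and Theorem~\ref{thm:reduction} for $d=2r+1$, gives the following.

\begin{corollary}\label{cor:r}
Given $r\le n$, an $s$-sparse polynomial with $r$-independent support can be learned exactly in time $\poly(n,s,N_r)$, with probability $1-O(1/n)$.
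\end{corollary}

Random supports are $r$-independent for small $r$, even when only some of their coordinates are random.

\begin{lemma}\label{lem:random}
Let $S_1,\dots,S_s$ be independent random sets. Suppose that $S_i$ is fixed outside a fixed set $J_i$ of $k$ coordinates and is uniformly random inside $J_i$. Then $\{S_1,\dots,S_s\}$ is $r$-independent except with probability at most $s^2/\sum_{j=0}^r\binom kj$.
\end{lemma}

Theorem~\ref{thm:main} follows by choosing $d$ and $r$, as we do in Section~\ref{sec:proofmain}.

\medskip\noindent
\emph{Smoothed Parities:} Fix constants $\gamma,C>0$. Suppose an adversary picks $s\le n^C$ parities, and in each of them $k\ge n^\gamma$ coordinates of its choice are rerandomized. Lemma~\ref{lem:random} and Corollary~\ref{cor:r}, with $r=\lceil(2C+1)/\gamma\rceil$, give exact learning in polynomial time with probability $1-O(1/n)$. The coefficients may be chosen after the perturbation.

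\medskip\noindent
\emph{Limits of the Unique Sign Property:} Let $g$ be a $\{-1,1\}$-valued $k$-junta, and put $f=g+2\sum_{j=1}^nx_j$. Then $f$ is $(2^k+n)$-sparse, and examples of $g$ give examples of $f$. The value of $f$ is at least $2n-1$ at the all-ones point and at most $2n-3$ elsewhere, so $f$ has the unique sign property. Take $k=\lfloor\log n\rfloor$. An $n^{o(\log s)}$ algorithm under that property would then learn $k$-juntas in time $n^{o(k)}$.

\section{An Application: Sketching Hypergraphs with Large Hyperedges}
Consider a hypergraph on $[n]$ with $s$ distinct nonempty hyperedges $e$ and nonzero real weights $w_e$. Define the \emph{odd-cut value} of $U\subseteq[n]$ as the total weight of the hyperedges that meet $U$ in an odd number of vertices. For graphs this is the usual cut value. For larger hyperedges it differs from the cut value sketched in \cite{KSDK}.

\begin{corollary}
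With probability $1-O(1/n)$, the hyperedges and their weights can be recovered from the odd-cut values of uniformly random sets in time $n^{O(\log s)}$, whatever the sizes of the hyperedges. If their incidence vectors are linearly independent over $\F$, then $O(n^3)$ random sets and time $\poly(n)$ suffice.
\end{corollary}
\begin{proof}
The odd-cut value of $Z(\mathbf{x})$ is $\sum_ew_e(1-\chi_e(\mathbf{x}))/2$, which is $(s+1)$-sparse. Apply parts (a) and (b) of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}
Every $s$-sparse real polynomial on the hypercube can be learned exactly from uniformly random examples in time $n^{O(\log s)}$, the bound previously known for Boolean-valued ones. Independent or random parities allow polynomial time. We leave open whether positivity of the coefficients alone allows time $\poly(n,s)$, and whether independent parities with real coefficients can be learned in polynomial time under noise of size $\mu/\poly(n)$.

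\section{Appendices}
\subsection{Proof of Theorem~\ref{thm:reduction}}\label{sec:proofred}
We first prove Lemmas~\ref{lem:good}--\ref{lem:round}. We use the following standard results.
\begin{itemize}
\item \emph{Matrix Chernoff bound} \cite[Theorem 1.1]{Tropp}. Consider $m$ independent positive semidefinite random matrices of dimension at most $s$, each with mean $\mathbf{I}$ and norm at most $s$. The least eigenvalue of their sum is below $m/2$ with probability at most $se^{-m/(8s)}$.
\item \emph{Simultaneous approximation} \cite[Proposition 1.39]{LLL}. Given rationals $\alpha_1,\dots,\alpha_m$ and a rational $0<\delta<1$, one can find in polynomial time integers $q,z_1,\dots,z_m$ with $|z_i-q\alpha_i|\le\delta$ for all $i$ and $1\le q\le2^{m(m+1)/4}\delta^{-m}$.
\item \emph{Legendre's theorem.} A fraction $u/v$ with $|\alpha-u/v|<1/(2v^2)$ is a convergent of the continued fraction of $\alpha$.
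\end{itemize}

\subsubsection*{Proof of Lemma~\ref{lem:good}}
Each row $\mathbf{a}^{\top}$ of $\mathbf{A}$ satisfies $\mathbb{E}[\mathbf{a}\mathbf{a}^{\top}]=\mathbf{I}$, since distinct parities are orthonormal, and $\|\mathbf{a}\|_2^2\le s$. By the matrix Chernoff bound, (G1) fails with probability at most $se^{-m_0/(8s)}\le1/n$.

If (G2) fails, then some nonzero multilinear polynomial over $\F$ of degree at most $d$ vanishes at all the points $\mathbf{p}_{Z(\mathbf{x})}$, $\mathbf{x}\in X_1$. These points are independent and uniform. There are fewer than $2^{N_d}$ such polynomials, and each is nonzero on at least a $2^{-d}$ fraction of $\F^n$. So (G2) fails with probability at most
\[
2^{N_d}(1-2^{-d})^{m_1}\le2^{N_d}e^{-2N_d}\le e^{-n}.
\]
A union bound over the two events proves the lemma. \qed

\subsubsection*{Proof of Lemma~\ref{lem:cramer}}
By (G1), $\mathbf{A}$ has full column rank. Let $X_*$ index $|\cI|$ rows that form a nonsingular matrix $\mathbf{B}$, and let $D=|\det\mathbf{B}|$. A sign matrix of order at most $s$ has an integer determinant of magnitude at most $s!$, so $1\le D\le H$.

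A function $g\in V$ has values $\mathbf{u}$ on $X_*$ exactly when its coefficient vector is $\mathbf{B}^{-1}\mathbf{u}$. This proves (i). It also proves (iii), since $D\mathbf{B}^{-1}$ is an integer matrix. For (ii), choose a sign vector $\mathbf{a}$ with $\|g\|_1=\mathbf{a}^{\top}\mathbf{B}^{-1}\mathbf{u}$. By Cramer's rule, each entry of $\mathbf{a}^{\top}\mathbf{B}^{-1}$ is the determinant of a sign matrix divided by $\det\mathbf{B}$. There are at most $s$ entries, each of magnitude at most $H$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:syndrome}}
Put $\beta_T=\sum_{S\supseteq T}b_S\in\Zo$. In \eqref{eq:key}, the terms with $|T|>d$ vanish modulo $2^{d+1}$. Hence $\mathbf{y}$ is congruent to $\mathbf{G}$ times the vector $((-2)^{|T|}\beta_T)_{|T|\le d}$, and therefore
\[
w_T\equiv(-2)^{|T|}\beta_T\pmod{2^{d+1}}.
\]
Since $|T|\le d$, it follows that $2^{|T|}$ divides $w_T$ and that $w_T/2^{|T|}\equiv\beta_T\pmod2$. Modulo $2$, $\beta_T$ counts the members of $\cE$ that contain $T$. This count is $\sigma_d(\cE)_T$. \qed

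\subsubsection*{Proof of Lemma~\ref{lem:peel}}
By Lemma~\ref{lem:cramer}, the coefficients of $g_0=Hg$ have the form $b_S=He_S/D$, with integers $e_S$ satisfying $|e_S|<sH^2Y$. Since $H$ is a power of two and $D\le H$, every power of two that divides $D$ also divides $H$. Thus $b_S\in\Zo$.

We claim that at the start of round $\ell$, the vector $\mathbf{y}$ lists the values of some $g_\ell\in V$ with coefficients in $\Zo$. This holds for $\ell=0$. If it holds for $\ell$, then the family of sets with odd coefficients in $g_\ell$ is contained in $\cI$. By Lemma~\ref{lem:syndrome}, the decoder receives the syndrome of this family, so $\cE_\ell$ equals this family. The function
\[
g_{\ell+1}=\tfrac12\Big(g_\ell-\sum_{S\in\cE_\ell}\chi_S\Big)
\]
then lies in $V$ and has coefficients in $\Zo$. This proves the claim.

A zero coefficient stays zero, so its set is never output. A nonzero coefficient $b_S$ equals $2^a$ times an odd element of $\Zo$, where $1\le2^a\le H|e_S|<sH^3Y$. Hence $0\le a<L$. This coefficient is halved in each of the first $a$ rounds and is then odd, so $S\in\cE_a$. The output is therefore the support of $g$.

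Every stored label has denominator dividing $D$ and magnitude at most $sH^2Y$, since the update preserves both properties. So it has $O(L)$ bits. Each round uses one matrix-vector product modulo $2^{d+1}$, one call to the decoder, and at most $sN_d$ evaluations of parities. As $L=O(s\log s+\log Y)$, the time bound follows. \qed

\subsubsection*{Proof of Lemma~\ref{lem:round}}
Apply simultaneous approximation to the $m_0$ numbers $y(\mathbf{x})$, $\mathbf{x}\in X_0$. We get $1\le q\le Q$ and integers $z(\mathbf{x})$ with $|z(\mathbf{x})-qy(\mathbf{x})|\le\delta$. Since $q\eta\le\delta$, we have $|z-qg|\le2\delta$ on $X_0$.

Let $\bar g\in V$ be the function that agrees with $z$ on $X_*$. Lemma~\ref{lem:cramer}(ii), applied to $\bar g-qg$, gives
\[
\|\bar g-qg\|_1\le2sH\delta=\frac1{4H^2}\le\frac14 .
\]
Consequently, for every $\mathbf{x}\in X$,
\[
|\bar g(\mathbf{x})-qy(\mathbf{x})|\le\frac1{4H^2}+\delta<\frac1{2H^2}.
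\]
By Lemma~\ref{lem:cramer}(iii), $\bar g(\mathbf{x})$ is a fraction with denominator at most $H$. Two distinct fractions of this kind differ by at least $1/H^2$. So $\bar g(\mathbf{x})$ is the only one at distance less than $1/(2H^2)$ from $qy(\mathbf{x})$. By Legendre's theorem, we find it in polynomial time among the convergents of $qy(\mathbf{x})$. This computation requires no knowledge of $\cI$, $X_*$ or $D$.

Finally, for $\mathbf{x}\in X_0$ the integer $z(\mathbf{x})$ is also at distance less than $1/(2H^2)$ from $qy(\mathbf{x})$. By uniqueness, $\bar g(\mathbf{x})=z(\mathbf{x})$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:reduction}}
By Lemma~\ref{lem:good} we may assume that the sample is good. Lemmas~\ref{lem:cramer}--\ref{lem:round} then hold for all functions that meet their hypotheses, including functions that depend on the sample. So the same sample can be used in every iteration.

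The current function $g$ always lies in $V$. Consider a pilot point at which the normalized $g$ takes a value in $\{0,1,-1\}$. At this point $qg-\bar g$ is an integer of magnitude at most $1/4$, and so it is zero. Thus each iteration keeps the zeros of $g$ on $X_0$ and creates a new one where $|g|$ was largest. The loop ends after at most $m_0$ iterations, and then $g=0$ by (G1).

Unwinding the updates shows that $f$ is a real linear combination of the functions $\bar g$. Each member of $\cI$ is therefore in the support of some $\bar g$. Conversely, all these functions lie in $V$. By Lemma~\ref{lem:peel}, $\cS=\cI$. By (G1), the final linear system has the coefficients of $f$ as its only solution.

Step 1 takes time $(m_1N_d^2+N_d^3)\,\poly(n)$. After normalization, $|g|\le sH$ everywhere by Lemma~\ref{lem:cramer}(ii). Each binary search therefore uses $O(\log(sH/\eta))=\poly(n,s)$ comparisons and returns a rational with $\poly(n,s)$ bits. Each call to Peel has $Y\le Q+2$. Lemmas~\ref{lem:peel} and~\ref{lem:round} now give the stated time bound.

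If the labels are rationals of at most $b$ bits, we replace Step 2 by one call to Peel, applied to $f$ times the product of the denominators of the pilot labels. Then $\log Y=O(m_0b)$, which gives the bit complexity claimed in Section~\ref{sec:setting}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
We start with the usual argument for the minimum distance of Reed--Muller codes.

\begin{lemma}\label{lem:halve}
Let $\cE$ be a nonempty family with $\sigma_d(\cE)=0$. Then $|\cE|\ge2^{d+1}$. If $d\ge1$, there is also a nonempty $\cF\subseteq\cE$ with $|\cF|\le|\cE|/2$ and $\sigma_{d-1}(\cF)=0$.
\end{lemma}
\begin{proof}
The entry $T=\emptyset$ shows that $|\cE|$ is even, so $|\cE|\ge2$. This settles $d=0$. For $d\ge1$, choose an element $j$ that lies in some but not all members of $\cE$. For $|T|\le d-1$, the members that contain $j$ have syndrome entry $\sigma_d(\cE)_{T\cup\{j\}}=0$ at $T$. By subtraction, the remaining members also have degree-$(d-1)$ syndrome zero. Let $\cF$ be the smaller of the two parts. The bound on $|\cE|$ follows by induction.
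\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:decode}}
\emph{Part (i).} At most one family with fewer than $2^d$ members has a given degree-$d$ syndrome. Otherwise the symmetric difference of two such families would contradict Lemma~\ref{lem:halve}. We describe a recursive procedure that, given $(n,d,\sigma)$, returns this family if it exists and reports failure otherwise. The procedure checks the size and the syndrome of each candidate before returning it. So it suffices to show that the right family is among the candidates.

If $n=0$ or $d=0$, the candidates are the empty family and $\{\emptyset\}$. Otherwise, suppose that the family $\cE$ exists, and put
\[
\cE^0=\{S\in\cE:n\notin S\},\qquad\cE^1=\{S\setminus\{n\}:S\in\cE,\ n\in S\},\qquad\cF=\cE^0\triangle\cE^1 .
\]
For sets $T\subseteq[n-1]$ of the appropriate size,
\[
\sigma_d(\cF)_T=\sigma_T,\qquad\sigma_{d-1}(\cE^1)_T=\sigma_{T\cup\{n\}},\qquad\sigma_{d-1}(\cE^0)_T=\sigma_T+\sigma_{T\cup\{n\}} .
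\]
We recurse on these three syndromes. The first call returns $\cF$, since $|\cF|<2^d$. One of $\cE^0$ and $\cE^1$ has fewer than $2^{d-1}$ members, and its call returns it. Either of these two families, together with $\cF$, determines $\cE$. We obtain at most two candidates, and $\cE$ is one of them.

The number of leaves of the recursion satisfies $\lambda(n,d)\le\lambda(n-1,d)+2\lambda(n-1,d-1)$, with $\lambda=1$ when $n=0$ or $d=0$. By Pascal's rule and induction, $\lambda(n,d)\le2^dN_d$. So there are $O(2^dN_d)$ calls. Each takes time $2^dN_d\,\poly(n)$ apart from its recursive calls.

\medskip\noindent
\emph{Part (ii).} All matrices here are over $\F$. Let $\mathbf{W}$ have rows $v_r(S)$, $S\in\cE$. It has full row rank. Let $\Delta_0=\mathbf{I}$, and for $j\in[n]$ let $\Delta_j$ be diagonal with entries $\ind[j\in S]$, $S\in\cE$. We can read the matrices $\mathbf{M}_j=\mathbf{W}^{\top}\Delta_j\mathbf{W}$ from $\sigma=\sigma_{2r+1}(\cE)$, because
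\[
\mathbf{M}_0(T,T')=\sigma_{T\cup T'},\qquad\mathbf{M}_j(T,T')=\sigma_{T\cup T'\cup\{j\}}\quad(j\in[n]).
\]
Since $\mathbf{W}^{\top}$ is injective, $\mathbf{M}_0$ and $\mathbf{W}$ have the same kernel. If $\mathbf{M}_0=0$, then $\cE$ is empty. Otherwise let $K$ index a maximal independent set of columns of $\mathbf{M}_0$. The same columns of $\mathbf{W}$ form an invertible square matrix $\mathbf{U}$. We can therefore compute
\[
\mathbf{C}_j=\mathbf{M}_0[K,K]^{-1}\mathbf{M}_j[K,K]=(\mathbf{U}^{\top}\mathbf{U})^{-1}\mathbf{U}^{\top}\Delta_j\mathbf{U}=\mathbf{U}^{-1}\Delta_j\mathbf{U}.
\]
For $P\subseteq[\ell]$, the product $\prod_{j\in P}\mathbf{C}_j\prod_{j\in[\ell]\setminus P}(\mathbf{I}+\mathbf{C}_j)$ is conjugate to the diagonal matrix with entries $\ind[S\cap[\ell]=P]$. It is nonzero exactly when $P=S\cap[\ell]$ for some $S\in\cE$. We list these sets $P$ for $\ell=1,\dots,n$ in turn, by testing both extensions of each set in the previous list. Every list has at most $|\cE|\le N_r$ members, and the last list is $\cE$. \qed

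\subsubsection*{Proof of Lemma~\ref{lem:random}}
For $k=n$, the estimate below is the closure bound of Nie and Wang \cite{NW}. We give a direct argument. Condition on $S_1,\dots,S_{i-1}$, and let $\Lambda$ be the span of their vectors $v_r(\cdot)$. Let $\mathcal{B}=\{T\subseteq J_i:|T|\le r\}$.

For any set $S$, the vectors $v_r(S\triangle T)$, $T\in\mathcal{B}$, are linearly independent. To see this, take $T'\in\mathcal{B}$ and consider the polynomial $\prod_{j\in T'}(p_j+\mathbf{p}_S(j))$ in the variables $p_j$. It has degree at most $r$, so it defines a linear functional on the vectors $v_r(\cdot)$. The value of this functional at $v_r(S\triangle T)$ is $\ind[T'\subseteq T]$. When the sets are ordered by size, these values form a triangular matrix with unit diagonal.

Hence, for every $S$, at most $s$ of these vectors lie in $\Lambda$. For each $T\in\mathcal{B}$, the set $S_i\triangle T$ has the same distribution as $S_i$. Taking expectations gives $|\mathcal{B}|\Pr[v_r(S_i)\in\Lambda]\le s$. A union bound over $i$ completes the proof. \qed

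\subsubsection*{Proof of Theorem~\ref{thm:main}}
\emph{Case (a):} Take $d=\lfloor\log s\rfloor+1\le n+1$. Then $s<2^d$, so Lemma~\ref{lem:decode}(i) gives a $d$-decoder for $\cI$. By \eqref{eq:N}, both $2^dN_d^3$ and $4^dN_d^2$ are $O(n^{3d})$. Theorem~\ref{thm:reduction} gives time $n^{3\log s}\,\poly(n,s)$. Also $m_0=O(sn)=O(m_1)$ and $m_1=O(n^d)$.

\emph{Case (b):} A nonempty family $\cF$ with $\sigma_1(\cF)=0$ has even size, so it has a nonempty member. The indicator vectors of its nonempty members sum to zero. By hypothesis $\cI$ has no such subfamily, so $\cI$ is $1$-independent. We may assume $s\le n+1$. Corollary~\ref{cor:r} with $r=1$ and $d=3$ gives time $\poly(n)$, and $m_0+m_1=O(n^3)$.

\emph{Case (c):} Let $r=\lceil\log(s/t)\rceil+1$. Suppose that a nonempty subfamily of $\cI$ has degree-$r$ syndrome zero. Applying Lemma~\ref{lem:halve} $r-1$ times gives a nonempty $\cF\subseteq\cI$ with $\sigma_1(\cF)=0$ and $|\cF|\le s/2^{r-1}\le t$. As in case (b), this contradicts the hypothesis. So $\cI$ is $r$-independent. Every family is $n$-independent, since the full matrix $(\ind[T\subseteq S])$ is triangular with unit diagonal. We may therefore replace $r$ by $\min(r,n)$ and apply Corollary~\ref{cor:r}. The bound follows from $N_r\le(n+1)^r$ and $s\le n\cdot s/t\le n^{\log(2s/t)}$.

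\emph{Case (d):} Let $r\le n$ be least with $N_r\ge ns^2$, and let $r=n$ if there is no such value. In the first case, Lemma~\ref{lem:random} with $k=n$ shows that $\cI$ is $r$-independent with probability at least $1-1/n$. In the second case it always is. In both cases $N_r\le(n+1)N_{r-1}\le(n+1)ns^2$, so Corollary~\ref{cor:r} gives time $\poly(n,s)$. \qed

\subsection{Algorithm and Guarantees: Noisy Case}\label{sec:noisy}
Let $f=f_1+f_2$, where $f_1\neq0$ is $s$-sparse and $\|f_2\|_1\le\nu$. Suppose that every nonzero coefficient of $f_1$ has magnitude at least a known $\mu>0$. Each observed label is within $\epsilon$ of $f(\mathbf{x})$ and is otherwise arbitrary. The labels and $\mu$ are rationals of at most $b$ bits. In this section $\cI$ and $V$ refer to $f_1$.

\begin{algo}[LearnSparseNoisy]
\emph{Input:} the noisy samples, $\mu$, and a $d$-decoder.
\begin{enumerate}
\item Compute $X_2$ and $\mathbf{G}^{-1}\bmod2^{d+1}$.
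\item Apply Round to the labels divided by $\mu$, obtaining $\bar g$. Let $\cS$ be the output of Peel on $\bar g$.
\item Fit a linear combination $\tilde f$ of the parities in $\cS$ to the pilot labels by least squares.
\end{enumerate}
\emph{Output:} $\cS$ and $\tilde f$.
\end{algo}

\begin{theorem}\label{thm:noisy}
Suppose that $\epsilon+\nu\le\mu\eta$, with $\eta$ as in \eqref{eq:params}, and that we have a $d$-decoder for $\cI$ with running time $\tau$. With probability $1-O(1/n)$, LearnSparseNoisy returns $\cS=\cI$ and a function $\tilde f$ with $\|f-\tilde f\|_2\le3(\epsilon+\nu)$. It uses $m_0+m_1$ examples and $(2^dN_d^3+\tau)\,\poly(n,s,b)$ bit operations.
\end{theorem}

The decoders chosen in Section~\ref{sec:proofmain} then give Theorem~\ref{thm:informal}.

\subsection{Proof of Theorem~\ref{thm:noisy}}
Whether the sample is good does not depend on the labels, so by Lemma~\ref{lem:good} we may assume that it is. Each label is within $\epsilon+\nu$ of $f_1(\mathbf{x})$. Hence Lemma~\ref{lem:round} applies with $g=f_1/\mu$. Every coefficient of $qg$ on $\cI$ has magnitude at least $1$, and $\|\bar g-qg\|_1\le1/4$. So the support of $\bar g\in V$ is exactly $\cI$, and Lemma~\ref{lem:peel} gives $\cS=\cI$. In this call $\log Y=O(b+\log Q)$, and the time bound follows as in Theorem~\ref{thm:reduction}.

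Let $\mathbf{c}$ and $\tilde{\mathbf{c}}$ be the coefficient vectors of $f_1$ and $\tilde f$. The pilot labels equal $\mathbf{A}\mathbf{c}+\mathbf{e}$, where $\|\mathbf{e}\|_2\le\sqrt{m_0}\,(\epsilon+\nu)$. The vector $\mathbf{A}(\tilde{\mathbf{c}}-\mathbf{c})$ is the orthogonal projection of $\mathbf{e}$ onto the column space of $\mathbf{A}$. By (G1), $\|\tilde{\mathbf{c}}-\mathbf{c}\|_2\le\sqrt2\,(\epsilon+\nu)$. Adding $\|f_2\|_2\le\nu$ proves the theorem. \qed

\end{document}
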